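# Sharp Limits of Convex Localization for Sparse Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized M-estimators for sparse principal component analysis are often studied near an initial estimate, on a region where the population risk is convex. Shi, Yang and Xue (2023) require an initial error $\eta$ of the order of the relative eigengap $\gamma$. We determine how far this requirement can be relaxed by any sample-mean loss in any parametrization. We take the first component to be approximately sparse, assume $\gamma\le 1/3$, and measure $\eta$ as the sine of an angle.

If $\eta\le\sqrt\gamma$, there is a convex risk in $p-1$ parameters whose minimizer determines the component exactly. If $\eta>\sqrt\gamma$, then for a worst-case initial estimate every such risk needs at least $cp^2/\log^2p$ parameters. For losses quadratic in the data, with $\eta>\sqrt\gamma$ fixed and $p$ large, the least number is exactly $p(p+1)/2-1$, the dimension of the semidefinite relaxation. For these losses, allowing a bias $\varepsilon\le p^{-A}$, with $A$ a large constant, changes the least number to order $p\min\{p,\log(1/\varepsilon)\}$. The lower bounds require no differentiability.

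**Keywords:** Principal component analysis; Convex risk; Initialization; Lower bounds

## 1 Introduction

Optimization formulations of sparse principal component analysis (PCA) come in two sizes. Those of Jolliffe et al. (2003) and Zou et al. (2006) use $O(p)$ variables per component and are nonconvex. The relaxations of d'Aspremont et al. (2005) and Vu et al. (2013) are convex and use about $p^2/2$ variables.

Localization aims to combine the two advantages. One starts from a rough estimate and minimizes a loss in $p$ variables over a small region on which the population risk is convex (Elsener and van de Geer, 2018; Janková and van de Geer, 2021). Shi et al. (2023) state the requirements as general conditions on a sample-mean loss. They verify them for the reconstruction error, on a ball whose radius is proportional to the relative eigengap $\gamma$.

More is known about the Rayleigh quotient. Shamir (2016) proved convexity on a tangent hyperplane at distances of order $\gamma$, and showed that this convexity can fail at order $\sqrt\gamma$. Alimisis and Vandereycken (2024) proved geodesic convexity within a radius of order $\sqrt\gamma$. The square-root scale is therefore known for one objective. These results leave open whether another loss, or a few additional parameters, could do better. There are also algorithms whose analysis avoids convexity (Yuan and Zhang, 2013; Kumar et al., 2026; Wang et al., 2026), and our lower bounds do not concern them.

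The closest lower-bound technique is due to Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021). They observe that a minimizer of a convex loss in $d$ variables stays optimal along an affine set of distributions of codimension at most $d$. After localization, this observation gives little. In a cap of angle less than $\pi/4$, the distributions with a given first principal component (PC) are already cut out by $p-1$ linear equations.

This paper finds the exact threshold for localization and the cost of crossing it. Throughout, $\gamma\le1/3$, and $\eta$ bounds the sine of the initial angular error.

- **A construction.** A change of variables makes the expected reconstruction error convex whenever $\eta\le\sqrt\gamma$. Suppose the PC and the initial estimate are $s$-sparse, the data are sub-Gaussian, and $\eta<\sqrt\gamma$. Then the penalized estimator attains the rates of Shi et al. (2023) in $n$, $p$ and $s$ (Theorem 1).

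- **Lower bounds.** For an approximately sparse PC and a worst-case initial estimate, the number of parameters needed for an exact convex formulation jumps at $\eta=\sqrt\gamma$, from $p-1$ to $p^{2-o(1)}$. Among losses quadratic in the data, the semidefinite relaxation is then exactly optimal for large $p$ (Theorem 2). For quadratic losses we also determine, up to constants, the trade-off between dimension and a polynomially small bias (Theorem 3).

The lower bounds use mixtures that lie outside the model. The risk of such a mixture is still convex, although its minimizer need not be correct. We show that convexity prevents volume from collapsing along the affine sets described above. An eigenvalue crossing would force such a collapse, because symmetric matrices with a double eigenvalue have codimension two (von Neumann and Wigner, 1929). The volume estimate is similar in spirit to those used in needle decompositions (Klartag, 2017).

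Section 2 sets up the problem, Section 3 gives the construction, and Section 4 states the results. The theorems are proved in Section 5 and the lemmas in Appendix A.

**Notations.** We write $\mathbb S^p$ for the symmetric $p\times p$ matrices and $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ for eigenvalues. The symbol $\operatorname{diag}$ forms a block diagonal matrix, and $\operatorname{Diag}M$ is the diagonal part of $M$. The sine of the angle between the lines through $u$ and $v$ is $\sin(u,v)$, which is a metric on lines. Constants $c,C>0$ may change from line to line.

## 2 Preliminaries

For a mean-zero law $P$ on $\mathbb R^p$, let $\Sigma$ be its covariance, $\lambda_1>\lambda_2\ge\cdots$ the eigenvalues, and $\beta^\star$ the leading unit eigenvector. The initial estimate is a unit vector $\bar\beta$. We choose the sign of $\beta^\star$ so that $\bar\beta^\top\beta^\star\ge0$.

### 2.1 Revisiting Shi et al. (2023)

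Section 2.2 of that paper considers objectives $n^{-1}\sum_i\psi(x_i,\beta)$ and imposes three conditions on the population risk:

(a) it has a convex domain;

(b) it is minimized at $\beta^\star$;

(c) it is differentiable and strongly convex on a ball about $\beta^\star$.

For $\psi(x,\beta)=\frac12\|x-\beta\beta^\top x\|_2^2$ and $\lambda_2=(1-\gamma)\lambda_1$, their Lemma 1 gives a radius of about $\gamma/16$.

This order cannot be improved for that loss. At $r\beta^\star$, the second derivative of the risk along the second eigenvector is $(r^2-2)\lambda_2+r^2\lambda_1$. For $\gamma\le 1/3$ it is negative at $r=1-\gamma/2$. An improvement in order must therefore change the loss or the parametrization.

### 2.2 Characterization of a convex formulation

Fix $\gamma\in(0,1/3]$, $\eta\in(0,1)$, $q\in(0,1)$ and $s_q\ge2$.

**Assumption 1.** The class $\mathcal P$ consists of the laws that satisfy the following.

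- **1.A (Sub-gaussianity).** $P$ is sub-Gaussian, with mean zero and positive definite covariance.
- **1.B (Sparsity).** $\sum_j|\beta_j^\star|^q\le s_q$.
- **1.C (Separation).** $1/2\le\lambda_1\le2$ and $\lambda_2\le(1-\gamma)\lambda_1$.
- **1.D (Initialization).** $\sin(\bar\beta,\beta^\star)\le\eta$.

No common bound is placed on the sub-Gaussian norms, just as none enters Lemma 1 of Shi et al. The eigenvalue $\lambda_1$ is unknown.

**Definition 1.** A *formulation* of dimension $d$ and bias $\varepsilon$ consists of a compact convex set $\mathcal C$ of dimension $d\ge1$, a real-valued loss $\psi(x,\theta)$, and a map $\pi$ from $\mathcal C$ to the unit sphere. For every $P\in\mathcal P$ we require that

1. the risk $R_P(\theta)=\mathbb E_P\psi(x,\theta)$ is finite, continuous and convex on $\mathcal C$;
2. every minimizer $\theta$ of $R_P$ satisfies $\sin(\pi(\theta),\beta^\star)\le\varepsilon$.

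The formulation is *exact* if $\varepsilon=0$. It is *quadratic* if each $\psi(\cdot,\theta)$ is a polynomial of degree at most two.

All three ingredients may depend on $\bar\beta$ and on the constants that define $\mathcal P$. The map $\pi$ is arbitrary, the risk may be nonsmooth, and minimizers may be nonunique or lie on the boundary.

For example, take $\mathcal C=\{\Theta\succeq0:\operatorname{tr}\Theta=1\}$ and $\psi(x,\Theta)=-x^\top\Theta x$. The unique minimizer is $\beta^\star\beta^{\star\top}$. Thus the semidefinite relaxation is an exact quadratic formulation of dimension $p(p+1)/2-1$, for every $\eta$.

## 3 Methodology

We describe a unit vector $\beta$ by how it reconstructs the initial estimate. Let $\theta$ be the part of $\beta\beta^\top\bar\beta$ that is orthogonal to $\bar\beta$. On the ball $\mathcal C_0=\{\theta\perp\bar\beta:\|\theta\|_2\le1/2\}$, the inverse map is

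$$
\beta(\theta)=\sqrt{\chi(\theta)}\,\bar\beta+\frac{\theta}{\sqrt{\chi(\theta)}},\qquad \chi(\theta)=\frac12+\sqrt{\frac14-\|\theta\|_2^2}. \tag{1}
$$

Since $\chi(1-\chi)=\|\theta\|_2^2$, this is a bijection onto the unit vectors within angle $\pi/4$ of $\bar\beta$. We use the loss

$$
\psi(x,\theta)=\|x-\beta(\theta)\beta(\theta)^\top x\|_2^2. \tag{2}
$$

**Lemma 1.** *Let $\Sigma\succeq0$ be nonzero, with $\lambda_2\le(1-\gamma)\lambda_1$ and $\sin(\bar\beta,\beta^\star)\le\eta$, where $\eta^2\le\gamma\le1/3$. Then the risk of (2) is convex on $\mathcal C_0$, with strong convexity modulus at least $\lambda_1(\gamma-\eta^2)$. Its unique minimizer $\theta^\star$ satisfies $\beta(\theta^\star)=\beta^\star$.*

The proof shows that convexity holds as soon as $\bar\beta$ explains at least as much variance as every direction orthogonal to it. This is the type of separation assumed in the $\tan2\theta$ theorem of Davis and Kahan (1970). Since $\Sigma$ may be singular, the lemma also applies to the deflated population covariances used for further PCs.

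Given data $x_1,\dots,x_n$, let $\widehat R(\theta)=n^{-1}\sum_i\psi(x_i,\theta)$ and consider

$$
\min_{\theta\in\mathcal C_s}\ \widehat R(\theta)+\rho\|\theta\|_1,\qquad \mathcal C_s=\{\theta\perp\bar\beta:\ \|\theta\|_2^2\le2/9,\ \|\theta\|_1\le\sqrt s\}. \tag{3}
$$

As in Elsener and van de Geer (2018), call $\widehat\theta\in\mathcal C_s$ *stationary* if

$$
\nabla\widehat R(\widehat\theta)^\top(\theta-\widehat\theta)+\rho\|\theta\|_1-\rho\|\widehat\theta\|_1\ge0\quad\text{for all }\theta\in\mathcal C_s. \tag{4}
$$

The estimator is $\widehat\beta=\beta(\widehat\theta)$.

## 4 Theoretical Analysis

### 4.1 Error bounds below the threshold

**Theorem 1 (Estimation).** *Let the $x_i$ be i.i.d. with mean zero and sub-Gaussian norm at most $K$. Suppose that $\beta^\star$ is $s$-sparse, $\lambda_2\le(1-\gamma)\lambda_1$, $\eta^2<\gamma\le1/3$ and $s\log p\le n$. Take $\rho=C_1K^2\sqrt{\log p/n}$ for a suitable absolute constant $C_1$. With probability at least $1-1/p$,*

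$$
\|\widehat\beta-\beta^\star\|_2+\frac{\|\widehat\beta-\beta^\star\|_1}{\sqrt s}\le\frac{CK^2}{\lambda_1(\gamma-\eta^2)}\sqrt{\frac{s\log p}{n}}
$$

*simultaneously for all $s$-sparse unit vectors $\bar\beta$ with $\sin(\bar\beta,\beta^\star)\le\eta$ and all stationary points of (3).*

In particular, the initial estimate may be computed from the same data.

### 4.2 Lower bounds above the threshold

For the remaining results we take $\bar\beta=e_1$. Let $\mathcal S_0$ be the open set of positive definite matrices that satisfy 1.B–1.D with strict inequalities. Its convex hull $\mathcal S$ is also open.

Fix a formulation. A *family* consists of a finite-dimensional Euclidean affine space $E$, nonempty open sets $T_0\subseteq T\subseteq E$ with $T$ convex, and maps $\Sigma(t)\in\mathbb S^p$ and $R(t,\theta)$ that are affine in $t\in E$. We require that

- for $t\in T_0$, $R(t,\cdot)$ is the risk of a law in $\mathcal P$ with covariance $\Sigma(t)$;
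- for $t\in T$, $R(t,\cdot)$ is convex.

For $t\in T_0$, let $\beta_t$ be the leading eigenvector of $\Sigma(t)$ and let $Q_t=I-\beta_t\beta_t^\top$. We use two examples.

- **The covariance family.** For a quadratic loss, take $E=\mathbb S^p$, $T_0=\mathcal S_0$ and $T=\mathcal S$, with Gaussian laws.
- **A grid family.** For any loss, let $\mathcal A\subset\mathbb R$ be a finite symmetric set with at least three points. Let $E$ consist of the signed measures on $\mathcal A^p$ with mass one and mean zero, and let $\Sigma(t)$ and $R(t,\theta)$ be the integrals of $xx^\top$ and $\psi(x,\theta)$. Let $T_0$ consist of the measures with positive weights and $\Sigma(t)\in\mathcal S_0$, and let $T$ be its convex hull.

In both examples $\Sigma$ maps onto $\mathbb S^p$. For the grid, this holds because the monomials of degree at most two are linearly independent on $\mathcal A^p$.

The first lemma gives directions in which the data law can move while $\beta_t$ remains almost an eigenvector. It also controls the change of volume.

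**Lemma 2.** *Consider a family for a formulation of dimension $d$ and bias $\varepsilon$. Let $U\subset T_0$ be compact, let $\delta>2\varepsilon$, and let $F$ be a linear space of directions in $E$ with $\dim F>d$. For $t$ in an open subset $T^\circ\subseteq T$ of full measure, there are a subspace $L_t\subset F$ of codimension $d$, with orthogonal projector $\Pi_t$, and a linear map $A_t:F\to\mathbb S^d$. Both depend continuously on $t$, and the following hold.*

1. *If $h\in L_t$ and $t,t+h\in U$, then $\|Q_t\Sigma(t+h)\beta_t\|_2\le2\delta$.*
2. *If $h\in F$ and $t+h\in T$, then $I+A_t(h)\succ0$.*
3. *For fixed $h\in F$, the map $\Phi(t)=t+\Pi_th$ is smooth and injective on $\{t\in T^\circ:\Phi(t)\in T\}$. Its Jacobian determinant is $\det(I+A_t(\Pi_th))$.*

For exact formulations, it follows that $d$ linear equations certify the first PC on all of $T$, including the part outside the model.

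**Lemma 3.** *Suppose that the formulation is exact and that $\Sigma$ maps onto $\mathbb S^p$. For every $t_*\in T_0$ there is a space of directions $L$, of codimension at most $d$, with the following property. For all $t\in t_*+L$, the vector $\beta_{t_*}$ is an eigenvector of $\Sigma(t)$, and its eigenvalue is the largest whenever $t\in T$.*

Nonquadratic losses require one further estimate.

**Lemma 4.** *Let $m\ge3$ and $N=\binom m2$. Suppose a subspace $V\subseteq\mathbb R^N$ lies within $\ell_1$ distance $3N/5$ of $(u_iu_j)_{i<j}$ for every $u\in\{-1,1\}^m$. Then $\dim V\ge N/(12100\log^2m)$.*

**Theorem 2 (The threshold).** *Let $p\ge4$, $\gamma\le1/3$ and $\bar\beta=e_1$, and consider exact formulations for the class in Assumption 1.*

*(a) If $\eta^2\le\gamma$, the least dimension is $p-1$.*

*(b) If $\eta^2>\gamma$, every formulation has*
$$d\ge\max\{2p-3,\ cp^2/\log^2p\},$$
*where $c>0$ is absolute.*

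*(c) If $\eta^2>\gamma$, every quadratic formulation has $d\ge p(p-1)/2$. If moreover $p\ge10$ and $\eta^2\ge\gamma+2/(p-1)$, the least dimension of a quadratic formulation is exactly $p(p+1)/2-1$.*

In the last case, the initial estimate does not save a single parameter. A small bias does save parameters, and the next theorem says how many.

**Theorem 3 (Dimension and bias).** *Let $\gamma\le1/3$, $\sqrt\gamma<\eta<1$ and $\bar\beta=e_1$. There are constants $c,C,A>0$, depending only on $\gamma,\eta,q$, with the following property. For $p\ge C$ and $0<\varepsilon\le p^{-A}$, the least dimension $d_\varepsilon$ of a quadratic formulation with bias $\varepsilon$ satisfies*

$$
c\,p\min\{p,\log(1/\varepsilon)\}\le d_\varepsilon\le C\,p\min\{p,\log(1/\varepsilon)\}.
$$

**Corollary 1 (Exact sparsity).** *Replace 1.B by $\|\beta^\star\|_0\le s$, where $4\le s\le p$, and let $\eta^2>\gamma$.*

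*(a) The lower bounds of Theorems 2 and 3 hold with $s$ in place of $p$.*

*(b) There is no exact formulation with $\mathcal C\subset\mathbb R^p$ whose minimizers are always multiples of $\beta^\star$.*

*(c) Suppose a loss satisfies Conditions (a)–(c) of Section 2.1 on balls of radius $\delta$, for both signs of $\beta^\star$ and for all laws that satisfy 1.A, 1.C and $\|\beta^\star\|_0\le s$. Then $\delta\le2.1\sqrt\gamma$.*

## 5 Collection of technical proofs

### 5.1 Proof of Theorem 1

The argument follows the stationary-point analysis of Elsener and van de Geer (2018). Put $W=n^{-1}\sum_ix_ix_i^\top-\Sigma$ and $\|u\|_\diamond=\|u\|_2+\|u\|_1/\sqrt s$.

A fixed $m\times m$ principal submatrix of $W$ has operator norm at most $CK^2\{\sqrt{(m+a)/n}+(m+a)/n\}$ with probability at least $1-e^{-a}$ (Shi et al., 2023, Lemma 8). Take $m=\min(2s,p)$ and $a=(2s+1)\log p$, and apply a union bound. By sorting coordinates, any vector $u$ splits into $s$-sparse pieces whose Euclidean norms sum to at most $\|u\|_\diamond$. Hence, with probability at least $1-1/p$,

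$$
|u^\top Wv|\le CK^2\sqrt{s\log p/n}\,\|u\|_\diamond\|v\|_\diamond\quad\text{for all }u,v.
$$

On $\mathcal C_s$ we have $2/3\le\chi\le1$ and $\|\nabla\chi\|_2\le2\sqrt2$. Therefore (1) gives

$$
\|\beta(\theta)\|_\diamond\le C,\qquad \|D\beta(\theta)h\|_\diamond\le C\|h\|_\diamond. \tag{5}
$$

Since $(\nabla R_P-\nabla\widehat R)(\theta)^\top h=2\beta(\theta)^\top W D\beta(\theta)h$, a suitable $C_1$ bounds this quantity by $\frac12\rho\sqrt s\,\|h\|_\diamond$.

The vector $\theta^\star$ is $2s$-sparse and satisfies $\|\theta^\star\|_2^2\le2/9$, so it lies in $\mathcal C_s$. Let $\Delta=\widehat\theta-\theta^\star$ and $\mu=\lambda_1(\gamma-\eta^2)$. Lemma 1 and (4) give

$$
\mu\|\Delta\|_2^2\le\nabla R_P(\widehat\theta)^\top\Delta\le\tfrac12\rho\sqrt s\,\|\Delta\|_\diamond+\rho\big(2\sqrt{2s}\,\|\Delta\|_2-\|\Delta\|_1\big).
$$

Thus $\mu\|\Delta\|_2^2+\frac\rho2\|\Delta\|_1\le4\rho\sqrt s\,\|\Delta\|_2$, and so $\|\Delta\|_\diamond\le36\rho\sqrt s/\mu$. Integrating (5) along the segment from $\theta^\star$ to $\widehat\theta$ completes the proof. ∎

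### 5.2 Proof of Theorem 2

**I. Counting directions.** We apply Lemma 3 at points with $\beta_{t_*}=e_1$. Let $E_1$ be the space of directions along which $e_1$ remains an eigenvector. It has codimension $p-1$ and contains $L$, so

$$
d\ge p-1+\dim(E_1/L). \tag{6}
$$

Take the grid family with $\mathcal A=\{-2,0,2\}$, and let $t_*$ be the symmetric product law with covariance $\operatorname{diag}(1,\frac12I)$. Then (6) gives $d\ge p-1$. Together with Lemma 1, this proves (a).

**II. Mixtures above the threshold.** Let $\gamma<\sigma<\min(\eta^2,1/2)$, and put

$$
\omega_0=\frac\sigma{1-\sigma},\qquad \kappa=\frac{1-\gamma}{1-\sigma}>1,\qquad S_\pm=\begin{pmatrix}1&\pm\sqrt{\omega_0}\\ \pm\sqrt{\omega_0}&\omega\end{pmatrix}.
$$

At $\omega=\omega_0$, the eigenvalues of $S_\pm$ are $1/(1-\sigma)$ and $0$. The leading eigenvector has squared sine $\sigma$ with $e_1$. Also, a 2-sparse unit vector satisfies $\sum_j|\beta_j|^q\le2^{1-q/2}<s_q$. Hence, for a fixed $\omega\in(\omega_0,1)$ close enough to $\omega_0$,

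$$
\operatorname{diag}(S_\pm,M)\in\mathcal S_0\quad\text{and}\quad\operatorname{diag}(1,\omega,M)\in\mathcal S\qquad\text{whenever }0\prec M\preceq\kappa I. \tag{7}
$$

The second matrix is the average of the first over the two signs.

In Steps III and IV we take $\sigma<3/8$ and $\omega<5/8$. Since $5/8<1-\gamma$,

$$
\Sigma_*=\operatorname{diag}(1,\omega,\tfrac58I_{p-2})\in\mathcal S_0. \tag{8}
$$

**III. Arbitrary losses.** Let $m=p-2$. Suppose that $\mu_z$, for $z\in[-1,1]^N$, are mean-zero laws on a common finite subset of $\mathbb R^m$. Suppose that they depend affinely on $z$ and that their covariances $M_z$ satisfy $M_0=\frac58I$. Two choices are given below.

Let $\nu_\pm$ be finitely supported mean-zero laws with covariances $S_\pm$. Choose a grid $\mathcal A^p$ that supports every $\nu_\pm\otimes\mu_z$, and let $\upsilon$ be the uniform law on it. Define

$$
P_z^\pm=(1-a)\,\nu_\pm\otimes\mu_z+a\upsilon,\qquad P_z=\tfrac12(P_z^++P_z^-).
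$$

The covariance of $\upsilon$ is a multiple of the identity, so it affects neither the eigenvectors nor their order. For a small fixed $a>0$, we have $P_0\in T_0$, and $P_z^\pm\in T_0$ whenever $M_z\preceq I$.

Apply Lemma 3 at $P_0$, and extend $z\mapsto P_z$ affinely to $\mathbb R^N$. By (6), the subspace $\mathcal Z=\{z:P_z-P_0\in L\}$ has codimension at most $d-p+1$. We claim that

$$
\lambda_1(M_z)<1\quad\text{for all }z\in\mathcal Z\cap[-1,1]^N. \tag{9}
$$

If not, shrink $z$ until $\lambda_1(M_z)=1$. Then $P_z\in T$. Since $T$ is open, $P_{\tau z}\in T$ for some $\tau>1$. But $\lambda_1(M_{\tau z})=\frac58+\frac38\tau>1$, so $e_1$ is no longer a leading eigenvector. This contradicts Lemma 3.

For the first choice, let $N=m$ and draw $j$ uniformly. With probability $(1+z_j)/2$ output $\sqrt{5m/4}\,e_j$ times a uniform sign, and otherwise output zero. Then $M_z=\frac58(I+\operatorname{diag}z)$. Every nonzero $z$ has a multiple with $\max_jz_j=\|z\|_\infty=1$, which violates (9). So $\mathcal Z=\{0\}$, and $d\ge2p-3$.

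For the second choice, let $N=\binom m2$ and draw a pair $i<j$ uniformly. Output $\sqrt{5m/16}\,(e_i+\xi e_j)$ times an independent uniform sign, where $\xi\in\{-1,1\}$ has mean $z_{ij}$. For $u\in\{-1,1\}^m$,

$$
\frac{u^\top M_zu}{m}=\frac58\Big(1+\frac1N\sum_{i<j}z_{ij}u_iu_j\Big).
$$

By (9), the sum is less than $3N/5$ for all $z\in\mathcal Z\cap[-1,1]^N$. By duality, its maximum over this set is the $\ell_1$ distance from $(u_iu_j)_{i<j}$ to $\mathcal Z^\perp$. For $p\ge5$, Lemma 4 gives $d\ge N/(12100\log^2m)$. The case $p=4$ is covered by decreasing $c$. This proves (b).

**IV. Quadratic losses.** Apply Lemma 3 to the covariance family at $\Sigma_*$. Suppose that $L$ contains $\operatorname{diag}(0,0,D)$ with $D\ne0$. Choose the sign and scale so that $\lambda_1(D)=\|D\|_{\rm op}=3/8$. Then $\frac14I\preceq\frac58I+D\preceq I$, and (7) places $\Sigma_*+\operatorname{diag}(0,0,D)$ in $\mathcal S$.

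Moving slightly further stays in $\mathcal S$ and produces an eigenvalue above one, a contradiction. Hence $\dim(E_1/L)\ge\binom{p-1}2$, and (6) gives $d\ge p(p-1)/2$.

**V. The exact count.** Now let $m=p-1\ge9$ and assume $\eta^2\ge\gamma+2/m$. In Step II take $\sigma=\gamma+2(1-\gamma)/m$. Then $\sigma\le13/27$ and $\kappa=m/(m-2)$. We claim that

$$
\operatorname{diag}(1,M)\in\mathcal S\quad\text{whenever }\tfrac14I_m\preceq M\preceq I_m. \tag{10}
$$

Put

$$
M_1=M-\frac\omega mI,\qquad M_2=\frac m{m-2}\Big(M_1-\frac{\operatorname{Diag}M_1}{m-1}\Big).
$$

Since $\frac14-\frac19>\frac18$, we have $0\prec M_2\preceq\kappa I$. For each $j\in\{2,\dots,p\}$ and each sign, place $S_\pm$ on the coordinates $\{1,j\}$. On the remaining coordinates place the corresponding principal submatrix of $M_2$. By (7), these $2m$ matrices lie in $\mathcal S_0$. Their average is

$$
\operatorname{diag}\Big(1,\ \frac\omega mI+\frac{m-2}mM_2+\frac1m\operatorname{Diag}M_2\Big)=\operatorname{diag}(1,M),
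$$

which proves (10).

Apply Lemma 3 at $\operatorname{diag}(1,\frac58I_m)$. If $\dim L\ge2$, then $L\subseteq E_1$ contains a nonzero matrix $\operatorname{diag}(0,D)$. The argument of Step IV, with (10) in place of (7), gives a contradiction. Thus $d\ge p(p+1)/2-1$, and the semidefinite relaxation attains this value. ∎

### 5.3 Proof of Theorem 3

Constants in this proof depend only on $\gamma,\eta,q$.

**I. The upper bound.** We use a rational Krylov space (Ruhe, 1984). For $\theta_1,\dots,\theta_k$ in the unit ball of $\mathbb R^p$, let

$$
\psi(x,\theta)=\sum_{j=1}^k\big\{(x^\top\theta_j)^2+j\|\theta_j\|_2^2-2\bar\beta^\top\theta_j\big\}.
$$

The risk is convex, with minimizer $\theta_j=(\Sigma+jI)^{-1}\bar\beta$. Since $\Sigma\theta_j=\bar\beta-j\theta_j$, the minimizer determines the quadratic form of $\Sigma$ on the span of the $\theta_j$. Let $\pi(\theta)$ maximize this form over unit vectors in the span.

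By partial fractions, the span contains $v=\Sigma^{k-1}\prod_j(\Sigma+jI)^{-1}\bar\beta$. As $\lambda_1\le2$,

$$
\sin(v,\beta^\star)\le\frac{\eta}{\sqrt{1-\eta^2}}\,(1-\gamma)^{k-1}\binom{k+2}2.
$$

Comparing Rayleigh quotients gives $\gamma\sin^2(\pi(\theta),\beta^\star)\le\sin^2(v,\beta^\star)$. So $k\le C\log(1/\varepsilon)$ suffices. The semidefinite relaxation supplies the bound $p^2$.

**II. A block diagonal family.** Take $\kappa$ and $\Sigma_*$ from (7) and (8). Fix $0<r\le1/200$ with $1+11r\le\kappa$. Let $k$ be an integer with $\log p\le k\le p-2$, and choose $\lfloor(p-2)/k\rfloor$ disjoint blocks of size $k$ in $\{3,\dots,p\}$.

Let $F$ consist of the symmetric matrices $Z$ that have zero diagonal and are supported on these diagonal blocks. We identify $Z$ with its vector of free entries, and write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean structure of these vectors. Then

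$$
N:=\dim F\ge(p-2)(k-1)/4,\qquad \|Z\|_{\rm op}\le\sqrt2\,|Z|.
$$

We will prove that

$$
d\le r^2N/8\quad\Longrightarrow\quad\varepsilon\ge e^{-C_2k}. \tag{11}
$$

The lower bound follows on taking $A=4C_2$ and $k=\min\{p-2,\lfloor\log(1/\varepsilon)/(2C_2)\rfloor\}$. In proving (11), we may assume that $\delta:=3\varepsilon\le r$.

Restrict the covariance family to the matrices $t=\Sigma_*+Z+Y$. Here $Z\in F$, and $Y$ is symmetric, vanishes outside its first row and column, and has first column $y$. For $\zeta=c_0p^{-1/q}$ with $c_0$ small,

$$
U:=\{\|Z\|_{\rm op}\le3r,\ \|y\|_2\le\zeta\}\subset T_0,\qquad\{\|Z\|_{\rm op}\le\tfrac38+10r,\ \|y\|_2\le\zeta\}\subset T. \tag{12}
$$

Indeed, at $y=0$ the matrices in the first set satisfy the inequalities defining $\mathcal S_0$ with fixed margins. So do the two matrices in (7) whose average is a given point of the second set. Adding $Y$ moves their eigenvalues and leading eigenvectors by $O(\zeta)$, by the Weyl and Davis–Kahan inequalities. It therefore moves $\sum_j|\beta_j|^q$ by $O(p\zeta^q)$.

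Let $G$ be a standard Gaussian element of $F$. Each block has norm at most $C(\sqrt k+a)$ with probability at least $1-4e^{-a^2}$ (Vershynin, 2018, Corollary 4.4.8). Since $k\ge\log p$, a union bound gives $\mathbb E\|G\|_{\rm op}^2\le Ck$.

Let $\mathbb P$ be the law of $t$ when $Z=\sqrt{c_1/k}\,G$ and, independently, $y\sim N(0,\zeta^2I/(4p))$. Write $f$ for its density. For $c_1$ small, the set $U_1=\{\|Z\|_{\rm op}\le r,\ \|y\|_2\le\zeta\}$ has probability at least $1/2$.

**III. A direction that loses little probability.** Apply Lemma 2 with these $U$, $F$ and $\delta$. Fix $t\in U_1\cap T^\circ$. By (12) and part 2 of the lemma, applied with both signs,

$$
\|A_t(D)\|_{\rm op}\le\frac{\|D\|_{\rm op}}{3/8+9r}\qquad(D\in F). \tag{13}
$$

Let $h_1,\dots,h_N$ be the orthonormal basis of $F$ formed by the matrices $e_ie_j^\top+e_je_i^\top$. Then

$$
\sum_l|h_l-\Pi_th_l|^2=d,\qquad \sum_l\|A_t(\Pi_th_l)\|_F^2\le\mathbb E\|A_t(G)\|_F^2\le Cdk.
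$$

By Markov's inequality and the hypothesis of (11), at least half of the basis vectors $h$ satisfy, with $\xi=\Pi_th$,

$$
\|\xi-h\|_{\rm op}\le r,\qquad\|A_t(\xi)\|_F^2\le Ck. \tag{14}
$$

For each such vector, at least one of $h$ and $-h$ also satisfies

$$
\operatorname{tr}A_t(\xi)-(k/c_1)\langle Z,\xi\rangle\ge0. \tag{15}
$$

Averaging over $t$, we find one signed basis vector $h$ and a set $U_2\subseteq U_1\cap T^\circ$, with $\mathbb P(U_2)\ge1/8$, on which (14) and (15) hold.

For $t\in U_2$ and $0\le\tau\le\tau_1:=3/8+4r$, put $\Phi_\tau(t)=t+\tau\xi$. Then $\|\tau\xi\|_{\rm op}\le3/8+5r$. Hence $\Phi_\tau(t)\in T$ by (12), and $\|\tau A_t(\xi)\|_{\rm op}\le1-r$ by (13).

Now use $\log(1+x)\ge x-x^2/r$ for $x\ge r-1$, together with $|\xi|\le1$. Part 3 of Lemma 2 gives

$$
\log\frac{f(\Phi_\tau(t))\det D\Ph_\tau(t)}{f(t)}\ge\tau\Big\{\operatorname{tr}A_t(\xi)-\frac k{c_1}\langle Z,\xi\rangle\Big\}-\frac{\|A_t(\xi)\|_F^2}{r}-\frac{k}{2c_1}\ge-Ck.
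$$

Since $\Phi_\tau$ is injective on $U_2$, every measurable set $\mathcal B$ satisfies

$$
\mathbb P(\mathcal B)\ge e^{-Ck}\,\mathbb P\{t\in U_2:\Phi_\tau(t)\in\mathcal B\}. \tag{16}
$$

**IV. Each path meets a thin set.** Fix $t\in U_2$ and write

$$
\Phi_\tau(t)=\begin{pmatrix}\alpha&v^\top\\v&M_\tau\end{pmatrix},\qquad \ell_\tau=\beta_t^\top\Phi_\tau(t)\beta_t.
$$

We have $t+r\xi\in U$. Part 1 of Lemma 2 and linearity give

$$
\|(\Phi_\tau(t)-\ell_\tau I)\beta_t\|_2\le2\delta/r.
$$

Also $\|\beta_t-e_1\|_2=O(\zeta)$. After decreasing $c_0$, we have $|\ell_\tau-1|\le r$ and $\beta_t\propto(1,u)$ with $\|u\|_2\le1$.

The nonzero eigenvalues of $h$ are $\pm1$. Thus

$$
|\lambda_1(M_\tau)-\tfrac58-\tau|\le2r,\qquad\lambda_2(M_\tau)\le\tfrac58+2r.
$$

The function $\lambda_1(M_\tau)-\ell_\tau$ is 4-Lipschitz and changes sign on $[0,\tau_1]$. So it is at most $4\delta$ in absolute value on a subinterval of length $\delta$.

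Take $\tau$ in this subinterval and write $M=M_\tau$ and $\lambda=\lambda_1(M)$. Then $\lambda-\lambda_2(M)\ge1/4$, and

$$
\|v-(\lambda I-M)u\|_2\le C\delta,\qquad|\alpha-\lambda+v^\top u|\le C\delta.
$$

Let $w$ be the leading eigenvector of $M$, and let $H$ be the pseudoinverse of $\lambda I-M$, so that $\|H\|_{\rm op}\le4$. The first inequality gives $|w^\top v|\le C\delta$ and $\|Hv-(I-ww^\top)u\|_2\le C\delta$. Substituting into the second, we obtain

$$
\lambda-\lambda_2(M)\ge\tfrac14,\qquad|w^\top v|\le C\delta,\qquad|\alpha-\lambda+v^\top Hv|\le C\delta. \tag{17}
$$

Let $\mathcal B$ be the set of matrices in the family that satisfy (17). Integrating (16) over $\tau$ gives $\mathbb P(\mathcal B)\ge e^{-Ck}\delta/8$.

Under $\mathbb P$, the variable $w^\top v$ given $M$ is Gaussian with variance $\zeta^2/(4p)$. The same holds for $\alpha$ given $(M,v)$. Hence $\mathbb P(\mathcal B)\le Cp\delta^2/\zeta^2$. Comparing the two bounds gives $\delta\ge cp^{-1-2/q}e^{-Ck}$. Since $k\ge\log p$, this proves (11). ∎

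### 5.4 Proof of Corollary 1

Take a law that satisfies Assumption 1 in dimension $s$, with $q=1/2$ and $s_q=2$. Append an independent vector uniform on $\{-\frac12,\frac12\}^{p-s}$. Since $1/4<(1-\gamma)\lambda_1$, the resulting law lies in the exactly sparse class.

Average the loss over the appended coordinates. Project $\pi$ onto the first $s$ coordinates and normalize. This gives a formulation in dimension $s$ with the same $d$ and no larger bias, and it is quadratic if the original is. This proves (a).

For (b), make the same reduction to four coordinates. All minimizers then lie in $\mathbb R^4\times\{0\}$, so we may intersect $\mathcal C$ with that subspace. This gives $d\le4$, whereas Theorem 2(b) requires $d\ge5$.

For (c), suppose $\delta>2.1\sqrt\gamma$, and let $\mathcal C$ be the closed ball of radius $1.05\sqrt\gamma$ about $e_1$. At an acute angle with squared sine $\gamma$, the squared distance between unit vectors is $2\gamma/(1+\sqrt{1-\gamma})<1.05^2\gamma$. So for some $\eta>\sqrt\gamma$, every law in the class has $\beta^\star\in\mathcal C$.

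The set $\mathcal C$ then lies in the open ball of radius $\delta$ about $\beta^\star$. Hence the risk is continuous and convex on $\mathcal C$, with unique minimizer $\beta^\star$. This contradicts (b). ∎

## 6 Conclusion

For a relative eigengap of at least $\gamma\le1/3$, the initial accuracy required by Shi et al. (2023) can be relaxed from order $\gamma$ to exactly $\sqrt\gamma$. For an approximately sparse PC, no exact convex formulation with $O(p)$ parameters goes further when $p$ is large. Beyond this threshold, an exact convex sample-mean formulation is nearly as large as the covariance matrix.

Several questions remain open. For nonquadratic losses, Theorem 2 leaves a factor $\log^2p$, and its proof uses laws whose sub-Gaussian norms grow with $p$. The bounds for quadratic losses need only Gaussian laws. We have not determined how the constants in Theorem 3 depend on $\gamma$, nor the least dimension under exact sparsity.

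## A Proof of Lemmas

### A.1 Proof of Lemma 1

Let $\alpha=\bar\beta^\top\Sigma\bar\beta$ and $\sigma=\sin^2(\bar\beta,\beta^\star)$. We first show that every unit vector $e\perp\bar\beta$ satisfies

$$
\alpha-e^\top\Sigma e\ge\mu_0:=\lambda_1(\gamma-\sigma)/2. \tag{18}
$$

Put $Q=I-\beta^\star\beta^{\star\top}$, $y=(e^\top\beta^\star)^2\le\sigma$ and $D=1-\sigma-y$. We can write $\Sigma/\lambda_1=I-\gamma Q-S$ with $0\preceq S\preceq(1-\gamma)Q$.

The matrix $Q(\bar\beta\bar\beta^\top-ee^\top)Q$ has rank at most two. Its two possibly nonzero eigenvalues have sum $-D$ and product $-(\sigma-y)$. The nonnegative one, $\nu$, therefore solves $\nu^2+D\nu=\sigma-y$. Since $\sigma\le1/3$,

$$
\sigma D^2-(1-\sigma)^2(\sigma-y)=y(1-\sigma)(1-3\sigma)+\sigma y^2\ge0,
$$

which gives $\nu\le\sigma D/(1-\sigma)$. As $D\ge1-2\sigma$, it follows that

$$
\frac{\alpha-e^\top\Sigma e}{\lambda_1}\ge\gamma D-(1-\gamma)\nu\ge\frac{D(\gamma-\sigma)}{1-\sigma}\ge\frac{\gamma-\sigma}2.
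$$

This proves (18).

Using $1-\chi=\|\theta\|_2^2/\chi$, the risk can be written as

$$
R_P(\theta)=\operatorname{tr}\Sigma-\alpha-2\bar\beta^\top\Sigma\theta+\frac{\theta^\top\{(\alpha-\mu_0)I-\Sigma\}\theta}{\chi(\theta)}+\mu_0\{1-\chi(\theta)\}.
$$

By (18), the fraction is a nonnegative quadratic form divided by a positive concave function, so it is convex. The Hessian of $1-\chi$ is at least $2I$. This gives the stated modulus.

Finally, $R_P(\theta)=\operatorname{tr}\Sigma-\beta(\theta)^\top\Sigma\beta(\theta)$, and the range of (1) contains $\beta^\star$ but not $-\beta^\star$. This identifies the unique minimizer. ∎

### A.2 Proof of Lemma 2

**PART 1. Smoothing.** Choose an origin in $E$, and regard $\mathcal C$ as a convex body in $\mathbb R^d$. Since $T_0$ is open, $R(t,\cdot)$ is an affine combination of finitely many fixed risks. Hence $R$ is jointly continuous.

Let $\varphi$ be a smooth probability density supported in the interior of $\mathcal C$. Let $B\ge0$ be a smooth function on that interior which has positive definite Hessian and tends to infinity at the boundary. One choice is

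$$
B(\theta)=\int_{\|u\|_2=1}\Big\{\max_{\theta'\in\mathcal C}u^\top(\theta'-\theta)\Big\}^{-d}du.
$$

For an integer $j\ge2$ and a linear map $\Gamma:E\to\mathbb R^d$, define

$$
R_j(t,\theta)=\int R\big(t,(1-1/j)\theta+u/j\big)\varphi(u)\,du+B(\theta)/j+\theta^\top\Gamma t.
$$

This function is affine in $t$ and smooth in $\theta$. Write its gradient in $\theta$ as $g(\theta)+J(\theta)t$, and its Hessian as $H(t,\theta)$. For $t\in T$ the Hessian is positive definite. There is a unique minimizer $\theta_j(t)$, which is interior and depends smoothly on $(t,\Gamma)$.

**PART 2. Choosing the perturbation.** Let $\Gamma$ have independent standard Gaussian entries. For fixed $t$, the minimizer depends on $\Gamma$ only through $\Gamma t$. This is independent of the restriction of $\Gamma$ to $F\cap t^\perp$, a space of dimension at least $d$. Hence $J(\theta_j(t))$ has rank $d$ on $F$ almost surely.

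By Fubini's theorem, we can fix $\Gamma$ with $\|\Gamma\|_{\rm op}\le1/j$ such that the rank is $d$ for almost every $t\in T$. Let $T^\circ$ be the open set on which this holds.

Suppose that $t_j\to t$ in $U$ and $\theta_j(t_j)\to\theta$. Comparing with any fixed interior point, and using $B\ge0$, shows that $\theta$ minimizes $R(t,\cdot)$. If $R(t,\cdot)$ and $R(t',\cdot)$ share a minimizer, with $t,t'\in T_0$, then $\sin(\beta_t,\beta_{t'})\le2\varepsilon$. By compactness, we can therefore fix $j$ so large that

$$
t,t'\in U,\quad\theta_j(t)=\theta_j(t')\quad\Longrightarrow\quad\sin(\beta_t,\beta_{t'})\le\delta. \tag{19}
$$

**PART 3. The three properties.** For $t\in T^\circ$, put $\theta=\theta_j(t)$ and $H_t=H(t,\theta)$, and define

$$
L_t=F\cap\ker J(\theta),\qquad A_t(h)=H_t^{-1/2}\{H(t+h,\theta)-H_t\}H_t^{-1/2}.
$$

Property 2 is immediate.

If $h\in L_t$ and $t+h\in T$, the gradient of $R_j(t+h,\cdot)$ vanishes at $\theta$. Hence

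$$
\theta_j(t+h)=\theta_j(t). \tag{20}
$$

Suppose in addition that $t,t+h\in U$, and let $\Sigma'=\Sigma(t+h)$. By (19),

$$
\|Q_t\Sigma'\beta_t\|_2\le\|(\Sigma'-\lambda_1(\Sigma')I)\beta_t\|_2\le2\sin(\beta_t,\beta_{t+h})\le2\delta.
$$

This is property 1.

For property 3, let $\xi(\theta)$ be the projection of $h$ onto $F\cap\ker J(\theta)$. It is smooth on the open set where $J(\theta)$ has rank $d$ on $F$, and $\Phi(t)=t+\xi(\theta_j(t))$. By (20), $t=\Phi(t)-\xi(\theta_j(\Phi(t)))$, so $\Phi$ is injective.

Differentiating the first-order condition gives $D\theta_j=-H_t^{-1}J$. Differentiating $J(\theta)\xi(\theta)=0$ gives $J\,D\xi=-\{H(t+\xi,\theta)-H_t\}$. Therefore

$$
\det D\Phi=\det(I+D\xi\,D\theta_j)=\det(I_d+D\theta_j\,D\xi)=\det(I_d+A_t(\xi)).\qquad∎
$$

### A.3 Proof of Lemma 3

If $d\ge\dim E$, take $L=\{0\}$. Otherwise, let $U\subset T_0$ and $U'$ be closed balls about $t_*$ with radii $2r$ and $r$. Apply Lemma 2 with $F$ the whole space of directions, along a sequence $\delta_j\to0$. For $t\in U'$, part 1 and linearity give

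$$
\|Q_t\Sigma(t+h)\beta_t\|_2\le2\delta_j\|h\|/r\qquad(h\in L_t^{(j)}). \tag{21}
$$

Draw $t$ uniformly from $U'$. The pair $(t,L_t^{(j)})$ takes values in the product of $U'$ and a Grassmannian, which is compact. Pass to a subsequence along which its law converges weakly, and choose $(t_0,L)$ in the support of the limit. For every open neighborhood $\mathcal N$ of $(t_0,L)$, the sets

$$
V_j=\{t\in U':(t,L_t^{(j)})\in\mathcal N\}
$$

have volume bounded below for large $j$. Taking limits in (21) shows that $\beta_{t_0}$ is an eigenvector along all of $t_0+L$.

Suppose that its eigenvalue is not the largest at some $t_0+h\in T$ with $h\in L$. Define

$$
G(t,t')=\max_{u\perp\beta_t,\ \|u\|_2=1}u^\top\Sigma(t')u-\beta_t^\top\Sigma(t')\beta_t.
$$

Then $G(t,t)<0$ for $t\in T_0$, and $G(t_0,t_0+h)>0$. Put $\Phi_\tau(t)=t+\tau\Pi_t^{(j)}h$. Choose $\mathcal N$ so small that $G(t,\Phi_1(t))>0$ for all $t\in V_j$, and that all the segments $\{\Phi_\tau(t):0\le\tau\le1\}$ lie in one compact set $T'\subset T$. The constants below do not depend on $j$.

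Each segment contains a point at which $G$ vanishes. At that point, delete the off-diagonal block between $\beta_t$ and its orthogonal complement. The resulting matrix has a repeated largest eigenvalue, and the deleted block has norm $O(\delta_j)$ by (21). By Weyl's inequality, $\Phi_\tau(t)$ belongs to

$$
\mathcal B_j=\{t'\in T':\lambda_1(\Sigma(t'))-\lambda_2(\Sigma(t'))\le C\delta_j\}
$$

for all $\tau$ in an interval of length $\delta_j$.

Since $T'$ is compact and $T$ is open, there is $a>0$ such that $t+(1+a)(t'-t)\in T$ for all $t,t'\in T'$. Parts 2 and 3 of Lemma 2 then give $\det D\Phi_\tau\ge\{a/(1+a)\}^d$ on $V_j$. Changing variables and integrating over $\tau$, we obtain

$$
\operatorname{vol}(\mathcal B_j)\ge c\int_0^1\operatorname{vol}\{t\in V_j:\Phi_\tau(t)\in\mathcal B_j\}\,d\tau\ge c\,\delta_j.
$$

On the other hand, under Lebesgue measure on $\mathbb S^p$ the ordered eigenvalues have density proportional to $\prod_{i<l}(\lambda_i-\lambda_l)$. Since $\Sigma$ is an affine surjection and $T'$ is bounded, this gives $\operatorname{vol}(\mathcal B_j)\le C\delta_j^2$. The two bounds are incompatible for large $j$.

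Thus the conclusion holds at a point $t_0$ within distance $r$ of $t_*$. Let $r\to0$ and take a convergent subsequence of the subspaces $L$. Being an eigenvector, and being one for the largest eigenvalue, are closed conditions. As $T$ is open, the limiting subspace has the required property at $t_*$. ∎

### A.4 Proof of Lemma 4

We combine the trace bound on rank, used for example by Alon (2009), with hypercontractivity. Related width estimates appear in Malykhin (2024).

Let $u$ be uniform on $\{-1,1\}^m$ and let $X=(u_iu_j)_{i<j}$. Choose $Y=Y(u)\in V$ with $\|Y-X\|_1\le3N/5$. Every coordinate satisfies $|Y_a|\le m^2$. By Markov's inequality, the set $\mathcal G=\{a:\mathbb E|Y_a-X_a|\le4/5\}$ has at least $N/4$ elements.

Let $M=(\mathbb EY_aX_b)_{a,b\in\mathcal G}$. Its rank is at most $\dim V$, and its diagonal entries are at least $1/5$.

Put $r=2\log m>2$. Bonami's inequality states that a polynomial $g$ of degree two in independent signs satisfies $\|g\|_{L^r}\le(r-1)\|g\|_{L^2}$ (Bonami, 1970). For $a\in\mathcal G$,

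$$
\|Y_a\|_{L^{r/(r-1)}}\le\|Y_a\|_{L^1}^{1-1/r}\|Y_a\|_{L^\infty}^{1/r}\le2e.
$$

Apply Hölder's inequality with $g=\sum_bc_bX_b$ and $\|c\|_2=1$. It shows that each row of $M$ has Euclidean norm at most $2er\le11\log m$. Hence

$$
\dim V\ge\operatorname{rank}M\ge\frac{(\operatorname{tr}M)^2}{\|M\|_F^2}\ge\frac{|\mathcal G|}{25\cdot121\log^2m}\ge\frac{N}{12100\log^2m}.\qquad∎
$$
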